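# k-center Clustering with Outliers in Two MapReduce Rounds: Ratio 2+ε in Every Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ points of a metric space, the $k$-center problem with $z$ outliers asks for $k$ centers minimizing the radius needed to cover all but $z$ points. Ceccarello, Pietracaprina and Pucci gave 2-round MapReduce algorithms with approximation ratio $3+\varepsilon$, whose local memory carries a factor $(24/\varepsilon)^D$, where $D$ is the doubling dimension. Later coresets are smaller but remain exponential in $D$. We remove the dependence on $D$. Our randomized 2-round algorithm has ratio $2+\varepsilon$ in every metric space, violates neither $k$ nor $z$, and runs in polynomial time. For fixed $\varepsilon$, it uses $(\sqrt{nk}+z)\,\mathrm{polylog}\,n$ local memory and linear aggregate memory. Achieving a ratio below 2 is NP-hard, even without outliers.

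## 1 Introduction

In the *$k$-center problem* we are given a set $S$ of $n$ points from a metric space, and we select $k$ of them so that the largest distance from a point to its nearest center is as small as possible. One erroneous point can determine this objective. The formulation *with $z$ outliers* [8] therefore disregards the $z$ farthest points.

On inputs too large for one machine, the usual approach is to summarize each part of the input by a weighted coreset and to solve the problem on the union of the coresets. To lose only $\varepsilon$ in the ratio, these constructions give every point a representative within $\varepsilon$ times the optimal radius. This takes a number of representatives exponential in the dimension of the data. We show that this cost is unnecessary. Machines that share a small random sample can agree on candidate centers, and they then need to report only counters and a few exceptional points.

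### 1.1 Related work

Without outliers, ratio 2 is achievable sequentially and any smaller ratio is NP-hard [11]. With outliers, Charikar et al. [8] obtained ratio 3. Chakrabarty, Goyal and Krishnaswamy [6] and Harris et al. [15] improved it to 2 by linear programming.

Ceccarello, Pietracaprina and Pucci [5] gave 2-round MapReduce algorithms with ratio $3+\varepsilon$. Their local memory is $O(\sqrt{n(k+z)}\,(24/\varepsilon)^D)$ in the deterministic version and $O((\sqrt{n(k+\log n)}+z)(24/\varepsilon)^D)$ in the randomized one. De Berg, Biabani and Monemizadeh [3] and Ding et al. [9] removed the exponential factor from the term $z$, but it remains on the term involving $k$. Running [6] on any of these coresets gives ratio $2+\varepsilon$ with memory exponential in $D$.

For general metrics, Malkomes et al. [19] obtained ratio 13 in two rounds with local memory $O(\sqrt{n(k+z)})$, and ratio 4 when $z=0$. The comparison in [9] lists ratios $3a+2$ for this scheme and $5a+4$ for that of Guha, Li and Zhang [12], where $a$ is the ratio of the final sequential solver. Guo and Li [13] reduce communication by discarding $(1+\varepsilon)z$ points. Im and Moseley [16] announced multi-round algorithms with ratio 4, and with ratio 2 when $z=0$. For $z=0$, Haqi and Zarrabi-Zadeh [14] obtain $2+\varepsilon$ in a constant number of rounds. We know of no earlier constant-round algorithm for general metrics with sublinear local memory and ratio below 4 that respects both $k$ and $z$.

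We build on several known ideas. Pruning the input against a sample comes from [10, 17], and sending one sample to all machines to obtain two rounds comes from Liu and Vondrák [18]. Random greedy choice of centers in the presence of outliers was studied in [4, 9], where it relaxes $k$ or $z$. Our blocks resemble the almost-cliques used in graph coloring [1, 20], and we find them by degree peeling as in [2].

### 1.2 Our contribution

We give the following results, for arbitrary metric spaces and fixed $\varepsilon>0$.

- A randomized, polynomial-time, 2-round $(2+\varepsilon)$-approximation for $k$-center with $z$ outliers, with local memory $(\sqrt{nk}+z)\,\mathrm{polylog}\,n$ and linear aggregate memory (Theorem 1).
- In particular, a 2-round $(2+\varepsilon)$-approximation for $k$-center with local memory $\sqrt{nk}\,\mathrm{polylog}\,n$ (Corollary 1).

The polylogarithmic factor is large and we have not optimized it. For constant $D$ and $\varepsilon$, the coresets of [3, 5, 9] need less memory.

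The difficulty is to discard no more than $z$ points. A center taken from an optimal cluster covers that cluster within twice the optimal radius, whereas a center taken among the outliers is wasted. Our greedy phase chooses centers so that, at a scale where clusters have at most $B$ points, almost $B$ outliers get covered for each wasted center. This nearly pays for giving up a cluster.

The payment can fall short only when many clusters have almost the same size, and a sample cannot resolve such ties. In that case we show that the relevant points form near-cliques. The machines count these exactly, and the last reducer chooses among them.

**Organization of the paper.** Section 2 sets up the tools and the model. Section 3 presents and analyzes the algorithm. Section 4 lists open questions.

## 2 Preliminaries

Let $1\le k<n$, and let $r^*$ be the optimal radius. Given a threshold $r$, two points are *adjacent* if their distance is at most $r$. The set $N(x)$ of points adjacent to $x$ includes $x$. A center *covers* the points adjacent to it. A set of at most $k$ centers is *feasible* if it leaves at most $z$ points uncovered.

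If $r\ge 2r^*$, a fixed optimal solution partitions $S$ into $k$ possibly empty cliques, called *clusters*, and a set $Z$ of at most $z$ *outliers*.

Write $e(W)=\sum_{x\in W}|N(x)\cap W|$. A set $U$ is *$B$-sparse* if $e(W)\le B|W|$ for all $W\subseteq U$. Its cliques then have at most $B$ points.

We need a sequential solver that works even if the optimal centers are absent from its input. The following one is the round-or-cut argument of [6, 7], with perceptron updates in place of the ellipsoid method.

**Lemma 1.** *Let a point set have positive integer weights $\omega$ of total at most $n$, and suppose that $k$ cliques contain all but weight $z$. In time polynomial in $n$ and in linear space, one can find at most $k$ points covering all but weight $z$.*

*Proof.* Keep a vector $y$ indexed by the points, initially zero. Repeatedly select a remaining point $v$ with largest $y_v$, and remove the set $P_v$ of remaining points adjacent to it. If the $k$ heaviest sets $P_v$ miss weight at most $z$, return their points $v$.

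Otherwise, let $a_v=\omega(P_v)-\omega_v$ for selected points and $a_v=-\omega_v$ for the others. The order of selection gives $a\cdot y\ge0$. Let $\chi$ be the indicator of the union of the cliques. At most $k$ selected points lie in this union, so $a\cdot\chi\le-1$. Replace $y$ by $y-a$ and start again.

After $t$ updates we have $y\cdot\chi\ge t$ and $\|y\|^2\le4n^2t$. Hence $t\le4n^3$. ∎

When the hypothesis is not known to hold, we stop this procedure after $4n^3$ updates.

We use the parameters
$$p=\sqrt{k/n},\qquad \xi=\frac1{\log^2n},\qquad \eta=\frac{\xi^4}{\log n},\qquad B_{\min}=\frac{\log^6n}{p}.$$
We also use $\alpha=1/100$, a sufficiently small constant $c>0$, and
$$\beta=\sqrt c,\qquad \delta=c^3 .$$
In Lemmas 3–11, constants hidden by $O(\cdot)$ do not depend on $c$. We assume that $n$ is large in terms of $c$, and $o(\cdot)$ refers to $n\to\infty$. *With high probability* (w.h.p.) means with probability $1-n^{-\omega(1)}$.

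A *sample* $R$ contains each point independently with probability $p$. For a function $f$, put $\mu(f)=p^{-1}\sum_{x\in R}f(x)$. We identify sets with their indicators.

**Lemma 2.** *The following hold w.h.p. for families chosen independently of $R$.*

*(a) Let $B\ge B_{\min}$ and $m\ge1$. In a family of $n^{O(m)}$ functions $f:S\to[0,2]$, all members satisfy $|\mu(f)-\sum_xf(x)|\le\xi\max\{\sum_xf(x),\,mB\}$.*

*(b) In a family of $2^m$ sets, all members $Y$ satisfy $|Y|\le2\mu(Y)+O((m+\log^2n)/p)$.*

*Proof.* By Chernoff bounds, one function violates (a) with probability $\exp(-\Omega(\xi^2pmB))=\exp(-\Omega(m\log^2n))$. One set has $\mu(Y)<|Y|/2$ with probability at most $\exp(-p|Y|/8)$. Take union bounds. ∎

To *estimate* a sum means to apply part (a), with $m=1$, to a fresh sample.

### 2.1 Computational framework

We use the MapReduce model of [5]. In each round, mappers transform key-value pairs individually, and reducers process the pairs sharing a key. The local memory $M_L$ bounds the space of one mapper or reducer, and the aggregate memory bounds the total. A point occupies $O(1)$ words, and a reducer can compute distances between the points it holds.

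In our first round, $S$ is split arbitrarily into $\ell$ equal parts, one per reducer. The mappers also draw all samples and send every sampled point to all $\ell$ reducers. Sampled points carry the random words used for any further random choices.

The algorithm is described as a sequence of steps. Global decisions depend only on the samples. The state of a point, such as its weight or whether it is covered, depends only on the samples and on its distances to sampled points. Each reducer can therefore simulate all steps, first on the sampled points and then on its own points, and all simulations agree. Membership in the sets defined below is recomputed when needed rather than stored.

In the second round, one *final reducer* receives the samples, together with the counters and points forwarded by the others.

## 3 MapReduce algorithm

Subsections 3.1–3.4 describe one *trial* for a fixed threshold $r$. W.h.p. a trial reports only feasible solutions. We show that, if $r\ge2r^*$, it reports one with probability at least a constant times $\xi^2$. Subsection 3.5 chooses the thresholds and repeats the trials. Throughout, we assume that all estimates are accurate.

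### 3.1 The greedy phase

This phase maintains a set $I$ of pairwise nonadjacent *picks* and the set $U$ of points they leave uncovered. It goes through *levels* $i=0,1,\dots$, as long as $B_i=2n(1+\xi)^{-i}$ is at least $B_{\min}$. Levels with $B_i\ge n$ do nothing. The phase stops at the $k$-th pick or after the last level.

Consider a level, and let $B=B_i$. For weights $a$ on $U$, define
$$W_a(u)=\sum_{v\in N(u)\cap U}\min\{a_v,2a_u\}.$$
Start with $\Lambda=2n^5$ and halve it repeatedly. For each value $\Lambda\ge n^3$, run $\lceil\eta^{-1}\log^2n\rceil$ *batches* of the following form.

1. Set $a\equiv1$ and repeat the following $L=\lceil\log_{1+\xi}n^3\rceil$ times. Estimate $W_a(u)/a_u$ for all $u\in U$. If the estimate is at least $(1-3\xi)B$, multiply $a_u$ by $1+\xi$, unless $a_u$ would then exceed its final value in the previous batch of this level.
2. Let $w_u=\max\{a_u,W_a(u)/B\}$. Using one more estimate, compute a rate $\lambda_u=(1\pm\xi)\eta w_u/\Lambda$.
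3. For one unit of time, give each $u$ *marks* according to an independent Poisson process of rate $\lambda_u$. A point that is still uncovered when it is marked becomes a pick.

Call $u$ *supported* if $W_a(u)\ge(1-5\xi)Bw_u$. If $a_u>1$, its last increase shows that $W_a(u)\ge(1-5\xi)Ba_u$. Thus every unsupported point has $w_u=1$. The *pressure* of $x\in U$ is $\sum_{v\in N(x)\cap U}w_v$.

**Lemma 3.** *W.h.p., in every batch all pressures are at most $\Lambda$ and all rates are at most $p$. Moreover, $U$ is $B_i$-sparse after each completed level $i$.*

*Proof.* Pressures start at most $2n^5$. They do not increase from one batch of a level to the next, because neither $a$ nor $U$ does.

Suppose they are at most $\Lambda$. Then the total rate in the neighborhood of any point of $U$ is at most $2\eta$. A point $x$ gets covered if some $v\in N(x)$ is marked with no earlier mark of the batch in $N(x)\cup N(v)$. If the pressure of $x$ exceeds $\Lambda/2$, this has probability at least $(1-\xi)(\eta/2)e^{-4\eta}\ge\eta/4$. So w.h.p. all surviving points have pressure at most $\Lambda/2$ by the time $\Lambda$ is halved. At the end of the level, their pressures are below $n^3$.

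A supported point $u$ has pressure at least $W_a(u)$, which gives $\lambda_u\le2\eta/B\le p$. An unsupported point has $\lambda_u\le2\eta/n^3\le p$.

Suppose that a set $V$ with $e(V)>B|V|$ survives the level. For nonnegative vectors on $V$, put $(Tb)_u=\sum_{v\in N(u)\cap V}\min\{b_v,2b_u\}$. For $\zeta>0$, Brouwer's theorem on the simplex gives a positive $b$ and a number $\tau$ with $Tb+\zeta\mathbf 1=\tau b$. Since $\min\{x,2\}+\min\{1/x,2\}\ge2$,
$$\tau|V|\ge\sum_u(Tb)_u/b_u\ge e(V).$$
Letting $\zeta\to0$ and rescaling, we obtain $b\ge0$ with $\max b=1$ and $Tb\ge Bb$.

We claim that, in every batch, $a\ge(1+\xi)^jb$ on $V$ after $j$ repetitions of Step 1. Use induction on the batch and on $j$. If $a_u<(1+\xi)^{j+1}b_u$, then $W_a(u)\ge(1+\xi)^jBb_u>Ba_u/(1+\xi)$, so $u$ passes the test. The previous batch does not prevent the increase, because it ended with a power of $1+\xi$ that is at least $(1+\xi)^Lb_u>a_u$. This proves the claim.

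A point with $b_u=1$ therefore always has pressure at least $n^3$, a contradiction. ∎

Since $\lambda_u\le p$, Step 3 can be implemented with a sample. Give every point a Poisson process of rate $p$, distribute the points having an arrival, and keep each arrival with probability $\lambda_u/p$.

For a pick $v$, let $B(v)$ be the value $B_i$ of the level in which it is made.

**Lemma 4.** *Let $r\ge2r^*$. With probability at least $\xi^2/4$, the number of covered outliers is at all times at least $(1-16\xi)\sum_{v\in I\cap Z}B(v)$.*

*Proof.* We analyze the phase without the stop at the $k$-th pick. We do stop before Step 3 of any batch in which an estimate or a bound of Lemma 3 fails.

Give a mark at $v$ the credit
$$g_v=\sum_{u\in Z\cap N(v)\cap U}\frac{\min\{a_v,2a_u\}}{Bw_v},$$
where $U$ is taken at the start of the batch. Each term is at most $1/B$. Also $g_v\le2$, because $\min\{a_v,2a_u\}\le2\min\{a_u,2a_v\}$.

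Let $q_v$ be 1 if $v$ is a supported outlier, and 0 otherwise. Exchanging the order of summation gives
$$\kappa':=\sum_v\lambda_vg_v\ \ge\ \frac{(1-\xi)\eta}{\Lambda B}\sum_{u\in Z\cap U}W_a(u)\ \ge\ (1-7\xi)\sum_v\lambda_vq_v .$$

Concatenate the batches in time. Let $G(t)$ and $Q(t)$ be the sums of $g_v$ and $q_v$ over the marks up to time $t$, and let $\kappa(t)=\int_0^t\kappa'$. Put
$$Y=G-(1-15\xi)Q-\xi\kappa .$$
The jumps $y_v=g_v-(1-15\xi)q_v$ satisfy $\sum\lambda_vy_v\ge8\xi\kappa'$ and $\sum\lambda_vy_v^2\le4\kappa'$. Hence
$$\sum_v\lambda_v(e^{-\xi y_v}-1)+\xi^2\kappa'\le(-8+4+1)\xi^2\kappa'\le0,$$
so $e^{-\xi Y}$ is a supermartingale. By the maximal inequality, $Y>-\xi$ at all times with probability at least $1-e^{-\xi^2}\ge\xi^2/2$.

Call the term of $u$ in a mark at $v$ *wasted* if an earlier mark of the same batch lies in $N(u)\cup N(v)$. If the term is not wasted, then $v$ is picked and newly covers $u$.

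For a given $x$, the part of a batch during which $\kappa\le x$ is determined before its marks are drawn. So the expected credit wasted while $\kappa\le x$ is at most $4\eta x$. It exceeds $\xi x/2$ with probability at most $8\eta/\xi$. We exclude this event for the $O(\log n)$ relevant values $x=2^j\eta$. We also exclude that $Q$ becomes positive while $\kappa\le\eta$, which has probability at most $2\eta$. Finally we exclude any mark at an unsupported point, which has probability at most $1/n$. The excluded events have total probability $O(\xi^3)$.

Now, whenever $Q\ge1$, the wasted credit is at most $\xi\kappa$. The remaining credit is then at least $(1-15\xi)Q-\xi\ge(1-16\xi)Q$. Thus, if an outlier covered in level $i$ counts $1/B_i$, the covered outliers count at least $(1-16\xi)|I\cap Z|$ at all times. The $B_i$ decrease, so summation by parts gives the lemma. ∎

From now on, $I$ denotes the final set of picks and $T$ the level in which the phase stops. For $s<T$, let $I_s$ and $U_s$ be the picks and the uncovered points after level $s$. Put
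$$M_0=z\log^2n+2kB_{\min}.$$

The reducers count the points not covered by $I$, and $I$ is reported if it is feasible. They also process every $s<T$:

- If the estimated size of $U_s$ is at most $2M_0$, they forward $U_s$, which then has at most $3M_0$ points. The final reducer tries to complete $I_s$ using Lemma 1.
- Otherwise, they run Subsections 3.2–3.4 on $U_s$.

**Lemma 5.** *In the event of Lemma 4, there is a level $s$ with $(1+\delta)B_T\le B_s\le(1+2\delta)B_T$ such that any $k-|I_s|$ of the clusters avoiding $I_s$ contain all but $z$ points of $U_s$.*

*Proof.* Let $J_s=|I_s\cap Z|$. The stated range contains $\Omega(\delta\log^2n)$ levels, and $J_s\le n$. Hence some $s$ in it has $J_s\le2J_{s-60}$. By Lemma 4, $I_s$ covers at least $(1-16\xi)(1+30\xi)B_sJ_s\ge B_sJ_s$ outliers.

A cluster contains at most one pick, and is then covered. So exactly $k-|I_s|+J_s$ clusters avoid $I_s$, and each has at most $B_s$ points in $U_s$. Giving up $J_s$ of them loses no more points than the outliers already covered. ∎

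Fix this $s$, and write $U=U_s$, $B=B_s$ and $k'=k-|I_s|$. If $U$ is forwarded, the trial succeeds. This happens whenever $|U|\le M_0$. In particular it happens if $|I|<k$, since then $B\le2B_{\min}$.

For the success probability we may therefore assume that
$$\text{the event of Lemma 4 holds,}\quad |U|>M_0,\quad |I|=k,\quad I\text{ is not feasible.}\tag{1}$$
Let $J=|I\cap Z|$. Exactly $J$ clusters contain no pick. Let $\Gamma'$ be the number of their points not covered by $I$, and let $\Gamma$ be the number of outliers covered by $I$.

**Lemma 6.** *Under (1), we have $J\ge1$, $J_s=o(J)$, and*
$$(1-3\delta)BJ\le\Gamma<\Gamma'\le BJ .$$
*The set $I$ leaves at most $z+17\xi BJ$ points uncovered. Also, $z\ge BJ/2$ and $k'\ge z\log^2n/(2B)$.*

*Proof.* The number of uncovered points is $|Z|-\Gamma+\Gamma'>z$. Hence $\Gamma<\Gamma'$ and $J\ge1$. Lemma 4 and the sparsity after level $T-1$ give
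$$(1-16\xi)B_T(J+\delta J_s)\le\Gamma<\Gamma'\le(1+\xi)B_TJ .$$
The claims follow from this, from $z\ge\Gamma$, and from $M_0<|U|\le z+k'B$. ∎

In Subsections 3.2–3.4, all sets and neighborhoods are restricted to $U$. A *cluster* now means one of the $k'+J_s$ clusters avoiding $I_s$, intersected with $U$. It is *large* if it has at least $(1-c)B$ points.

### 3.2 Blocks

This subsection uses only that $U$ is $B$-sparse.

Call $F$ *dense* if $|F|\le(1+2c)B$ and $e(F)\ge(1-6c)B^2$. A dense set has at least $(1-4c)B$ points. If two dense sets share $xB$ points, sparsity of their union gives $2-12c-x^2\le2+4c-x$. Hence
$$x\le17c\quad\text{or}\quad x\ge1-17c .$$
The second alternative is therefore an equivalence relation on dense sets, and an estimate decides it.

To find dense sets, repeatedly remove all points whose estimated number of remaining neighbors is at most $(1+c)B$. By sparsity, each step removes at least a $c/3$ fraction of the remaining points. Let $F_v$ be the set of neighbors of $v$ that remain at the start of the step removing $v$. Then $|F_v|\le(1+2c)B$.

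For each $v$ in a fresh sample, estimate $e(F_v)$ to within $O(\xi)B^2$, by first estimating the degrees into $F_v$ and then their sum. Keep $F_v$ if the result is at least $(1-5c)B^2$. All kept sets are dense.

Choose one kept set $F$ from each equivalence class. Its *block* is the set of $x\in U$ for which the estimate of $|F\setminus N(x)|$ is at most $\beta B$.

**Lemma 7.** *W.h.p. the following hold.*

*(i) Each block $K$ has $(1\pm O(\beta))B$ points, and $|K\setminus N(x)|=O(\beta)B$ for all $x\in K$.*

*(ii) Distinct blocks share $O(\beta)B$ points.*

*(iii) Each clique of at least $(1-c)B$ points is contained in exactly one block.*

*(iv) Let $V$ be the union of any family of blocks, and let $V_2$ be the set of points lying in at least two of them. Then $\sum_{x\in V_2}|N(x)\cap V|=O(\beta)B|V|$ and $|V_2|=O(\beta)|V|$.*

*Proof.* Let $K$ be the block of $F$. The set $F$ contains at most $11cB^2$ nonadjacent ordered pairs, and each point of $F\setminus K$ misses at least $\beta B/2$ points of $F$. So $|F\setminus K|\le22\beta B$. If $|K\setminus F|=xB$, sparsity of $F\cup K$ gives
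$$1-6c+2x(1-4c-2\beta)\le1+2c+x ,$$
so $x\le9c$. These bounds imply (i) and (ii).

Let $C$ be a clique as in (iii). It is dense. Each of its first $\lceil cB\rceil$ removed points $v$ satisfies $|F_v\cap C|\ge(1-2c)B$. So the class of $C$ contains $F_v$, with $e(F_v)\ge(1-4c)B^2$, for at least $cB$ points $v$. At most $n$ classes have this property, and w.h.p. such a point is sampled for each of them. Thus some chosen $F$ is equivalent to $C$. Then $|F\setminus C|\le19cB\le\beta B/2$, so $C$ lies in the block of $F$. Uniqueness follows from (ii).

For (iv), each point of $V$ has at least $d=(1-O(\beta))B$ neighbors in $V$. Each point of $V_2$ has at least $(2-O(\beta))B$. By sparsity, the excesses of the degrees over $d$ sum to $O(\beta)B|V|$. For a point of $V_2$, the excess is at least a third of the degree. ∎

We next classify the blocks, which are all initially undecided. Repeat these two steps:

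1. *Reject* every undecided block estimated to have at least $\alpha B$ points in accepted blocks.
2. *Accept*, simultaneously, every undecided block estimated to have at most $\alpha B$ points in other undecided blocks.

The *home* $H_K$ of an accepted block $K$ consists of its points that lie in no other accepted block.

**Lemma 8.** *All blocks are decided after $O(\log n)$ repetitions. An accepted block has $|K\setminus H_K|\le0.021B$ and $|H_K|\ge0.97B$. A rejected block has at least $0.99\alpha B$ points in accepted blocks.*

*Proof.* The size bounds follow from the two rules and Lemma 7(i). Apply Lemma 7(iv) to the blocks undecided before Step 2. A block that stays undecided has at least $\alpha B/2$ points in $V_2$, so each of its points has at least $\alpha B/3$ neighbors in $V_2$. The union of these blocks therefore has $O(\beta)|V|\le|V|/2$ points. ∎

A large cluster is *hidden* if the block containing it is rejected.

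### 3.3 Local search

Draw a fresh sample. In this subsection and the next, $\mu$ refers to it.

Start with the list $X$ of the $k'$ centers in $I\setminus I_s$. A *move* replaces one or two centers by equally many sampled points of $U$. It is *improving* if the points it uncovers have $\mu$-measure at most $2B$, and the $\mu$-measure of the covered set grows by at least $\delta B$. Apply improving moves until none exists. The reducers count the points not covered by $I_s\cup X$, and this set is reported if it is feasible.

We may now assume that
$$\text{(1) holds and } I_s\cup X\text{ is not feasible.}\tag{2}$$
We use the following terms for the final list $X$.

- The *private set* $P_v$ consists of the points covered by $v\in X$ and by no other center of $X$.
- A pick that lies in a cluster and was never replaced is the *leader* of that cluster. The other centers of $X$ are *extra*.
- A cluster $C$ with leader $v$ is *regular* if $\mu(C\cap P_v)\ge(1-c/2)B$. A leaderless cluster is *regular* if its uncovered part has measure at least $(1-c/2)B$.
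- $E$ is the set of covered points that lie neither in a cluster with a leader nor in the private set of an extra center.

Regular clusters are large. A point covered only by some given leaders lies in one of their clusters or in $E$.

**Lemma 9.** *Under (2), w.h.p. the following hold.*

*(i) There are $J\pm o(J)$ extra centers.*

*(ii) The covered points of leaderless clusters have measure $O(\delta)BJ$. Some sampled point $x_0$ is adjacent to uncovered points of measure at least $(1-O(\delta))B$.*

*(iii) Every $v\in X$ has $\mu(P_v)\ge(1-O(\delta))B$, and $\mu(E)=O(\delta)BJ$.*

*(iv) At most $O(c^2)J$ clusters are irregular.*

*Proof.* Suppose $t$ moves were made. Let $Y^-$ and $Y^+$ be the sets of points that lost and gained coverage between the initial and the final list. Then $\mu(Y^-)\le2Bt$ and $\mu(Y^+)-\mu(Y^-)\ge\delta Bt$.

Both sets are determined by $O(t)$ points, so Lemma 2(a) gives $|Y^-|\le3Bt$ and $|Y^+|-|Y^-|\ge\delta Bt/2$. By (2) and Lemma 6, $|Y^+|-|Y^-|<17\xi BJ$. Hence $t=o(J)$ and $|Y^+|=o(BJ)$.

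In particular, $X$ is determined by $O(J)$ points. Lemma 2(a) thus applies, with $m=O(J)$, to the sets defined from $X$ below.

There are $J$ clusters without a pick, at most $2t$ picks were replaced, and $J_s=o(J)$. This gives (i), and shows that there are $J+o(J)$ leaderless clusters. Each has measure at most $(1+\xi)B$. Their uncovered parts have at least $\Gamma'-|Y^+|$ points in total, hence measure at least $(1-4\delta)BJ$. This proves (ii), with $x_0$ taken from the uncovered part of largest measure. It also shows that $O(\delta/c)J$ leaderless clusters are irregular.

Replacing $v$ by $x_0$ is not an improving move, which gives the bound on $\mu(P_v)$.

The covered points outside clusters with a leader are outliers or points of leaderless clusters. Since $\Gamma\le BJ$, their measure is at most $(1+O(\delta))BJ$. They include the private sets of the extra centers, whose total measure is at least $(1-O(\delta))BJ$. Hence $\mu(E)=O(\delta)BJ$.

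Finally, the leader $v$ of an irregular cluster has $\mu(P_v\cap E)\ge cB/4$. There are therefore $O(\delta/c)J=O(c^2)J$ such leaders. ∎

**Lemma 10.** *Under (2), w.h.p. there are $O(\beta)J$ hidden clusters.*

*Proof.* Let $h$ be their number. Call a block *firm* if it contains a regular cluster with a leader, or if its uncovered part has measure at least $0.9B$. Take a maximal family of disjoint pairs of firm blocks such that the two blocks of each pair share a sampled point.

We claim that the family has $O(\delta)J$ pairs. Each pair comes with at most two leaders of regular clusters. If the claim fails, Lemma 9(iii) gives a pair for which the points of $E$ covered only by its leaders have measure at most $0.1B$. Its shared point $x$ covers both blocks up to measure $O(\beta)B$. We obtain an improving move in each case:

- With two leaders, replace them by $x$ and $x_0$. This loses at most $0.2B$ and gains at least $0.9B$.
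- With one leader, replace it by $x$. This loses at most $0.2B$ and gains at least $0.8B$.
- With no leader, adding $x$ gains at least $1.7B$. Remove a leader $v$ with $\mu(P_v)\le1.1B$. One exists by Lemma 9(iii), since Lemmas 6 and 9(i) give at least $J$ leaders.

This contradiction proves the claim.

Next, let $K$ be an accepted block that is not firm. The covered part of $H_K$ has measure at least $0.06B$. If one of these points lies in a regular cluster with a leader, the block of that cluster is firm. It thus differs from $K$ and is rejected, so the cluster is hidden. All other covered points, over all homes, have total measure $O(BJ)$ by the proof of Lemma 9. Homes are disjoint, so there are $O(J+h)$ such blocks $K$.

Let $\mathcal F$ consist of the accepted blocks that are paired or not firm. Then $|\mathcal F|=O(J+h)$.

At least $h-O(c^2)J$ hidden clusters are regular and have unpaired blocks. These blocks are firm. By Lemma 8, each such cluster has measure at least $\alpha B/3$ inside accepted blocks. By maximality of the family, all sampled points contributing to this measure lie in blocks of $\mathcal F$.

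Let $Y$ be the set of points of these clusters that lie in blocks of $\mathcal F$. We have shown that $\mu(Y)\ge(h-O(c^2)J)\alpha B/3$. On the other hand, Lemma 7(iv), applied to $\mathcal F$ together with the blocks of the hidden clusters, gives $|Y|=O(\beta)(J+h)B$. The same bound holds for $\mu(Y)$, by Lemma 2(a) with $m=O(J+h)$. Hence $h=O(\beta)(J+h)$, and the lemma follows. ∎

### 3.4 The final selection

We first compute a maximal matching of the accepted blocks, where two blocks may be matched if they share a point. If there are more than $2k$ accepted blocks, we abandon this level $s$.

Match greedily using the points of a fresh sample. The reducers then forward every point that lies in two unmatched accepted blocks. The set of such points contains no sampled point and is one of at most $2^{2k}$ sets, so it has $O((k+\log^2n)/p)$ elements by Lemma 2(b). The final reducer extends the matching to a maximal one and records a shared point for each pair.

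Call a rejected block *exposed* if it is estimated to have at least $\alpha B/2$ points in homes.

We run the following steps for $q=0$ and for every $q=(1-c^2/4)^i\ge1/(2n)$, with $i\ge0$.

1. *Fix* each center of $X$ independently with probability $q$. An accepted block $K$ is *deleted* if a fixed center $v$ has $\mu(P_v\cap K)\ge0.6B$. At most one center of $X$ satisfies this inequality for a given $K$.
2. Each accepted block $K$ independently draws a uniform *candidate* $y_K\in H_K$. If $K$ is not deleted and $y_K$ lies in an exposed block, fix $y_K$ as a center with probability $\alpha$. Call $K$ *open* if it is not deleted and $y_K$ is not fixed in this step.
3. A point not covered by the fixed centers goes to the *bin* of the first open block that contains it and whose candidate covers it, if there is one. The reducers count the points covered by the fixed centers and the points in each bin.
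4. For each $m$, the final reducer forms a solution as follows. It takes the fixed centers. Among the first $m$ pairs of the matching, it *merges* each pair of open blocks, taking their shared point as a center. If these are at most $k'$ centers, it adds the candidates of the other open blocks with the largest bins, up to $k'$ centers in all.

To draw the candidates, give all points independent uniform ranks in $[0,1]$ and take the point of least rank in each home. W.h.p. it belongs to the sample of points with rank at most $p$.

The *value* of a solution is the number of points covered by the fixed centers, plus the sizes of the bins of the merged and chosen blocks, minus $O(\beta)B$ per merge. The constant is taken from Lemma 7(i), so the value is a lower bound on the number of covered points of $U$. A solution of value at least $|U|-z$ is reported together with $I_s$.

The steps address three sources of loss. Step 1 finds a use for the centers of clusters that have no accepted block. Step 2 compensates for hidden clusters, and the merges compensate for points placed in a wrong bin.

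**Lemma 11.** *Under (2), a solution is reported with probability at least a positive constant depending only on $c$.*

*Proof.* We construct a comparison solution whose surplus over $|U|-z$ has expectation comparable to its maximum.

**Setting.** Choose $k'$ clusters. By Lemma 5, they contain all but $z$ points of $U$. Suppose that $\sigma$ of them are not large and $h$ are hidden, and put $g=\sigma+h$. Lemmas 9 and 10 give $g=O(\beta)J$.

Call the other $k'-g$ chosen clusters, and their blocks, *real*. Call the remaining accepted blocks *false*, and let $j$ be their number. The set $Z'$ of points outside real clusters satisfies
$$|Z'|\le z+gB-c\sigma B.\tag{3}$$
Homes of false blocks lie in $Z'$. By Lemma 6, $j=O(z/B)=o(k')$, so the level is not abandoned.

Let $m^*$ be the size of the matching, and put $m=\min\{m^*,j\}$. The blocks in the first $m$ pairs are *selected*. Choose a set $\mathcal G$ of false blocks that includes all selected false blocks and has $m\le|\mathcal G|\le2m$. Then
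$$\text{either all matched blocks are selected, or }\mathcal G\text{ contains all false blocks.}\tag{4}$$

Let $A_1$ consist of the points of $Z'$ that lie in at least one accepted block, and whose accepted blocks are all real and unselected. Let $A_2$ consist of the points of $Z'$ in exposed blocks. Put $A=A_1\cup A_2$.

A chosen hidden cluster with an exposed block lies in $A_2$. Any other chosen hidden cluster has at least $0.4\alpha B$ points that lie in two accepted blocks. By (4) and maximality of the matching, each such point lies in $A_1$, in a selected block, or in a block of $\mathcal G$. Hence
$$hB=O(|A|+mB).\tag{5}$$

**Choice of $q$.** Call a center of $X$ *spare* unless it leads a regular real cluster. By Lemmas 6, 9 and 10, there are $J^*=(1\pm O(\beta))J$ spare centers.

The private set of a spare center meets a real cluster only if that cluster is leaderless or irregular. These intersections have total measure $O(c^2)BJ$. For each spare $v$, choose $P'_v\subseteq P_v\cap Z'$ as large as possible subject to $|P'_v|\le B$. Apply Lemmas 9(iii) and 2(a) to the union of the sets $P_v\cap Z'$ that have fewer than $B$ points. This gives
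$$\sum_{v\text{ spare}}|P'_v|\ge(1-O(c^2))BJ^*.\tag{6}$$

If $g=0$, take $q=0$. Otherwise take $q$ with $(1-c^2/2)g\le qJ^*\le(1-c^2/4)g$. The number $\nu$ of fixed spare centers is binomial. It lies in $[(1-c^2)g,\,g]$ with probability bounded below in terms of $c$. For $g$ large in terms of $c$, this is Chebyshev's inequality. For bounded $g$, already $\Pr[\nu=g]$ is bounded below.

Condition on such a value of $\nu$. Each spare center is now fixed with probability $\nu/J^*$. Each block is deleted with probability at most $g/J^*=O(\beta)$.

**The comparison solution.** Let $\mathcal G^+$ consist of $\mathcal G$ and the false blocks whose candidate is fixed. Such a candidate lies in $A_2$, so $\mathbb E|\mathcal G^+|\le2m+2|A|/B$.

Take the fixed centers and merge the selected pairs of open blocks, say $m_1$ pairs. Add the candidates of all other open blocks that are real or in $\mathcal G$. Call a point *counted* if it is covered by a fixed center or lies in the bin of one of the blocks just used.

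Fixing the leader of a regular real cluster deletes its block. So we have taken at most
$$(k'-g)+\nu+|\mathcal G^+|-m_1\le k'+b$$
centers, where $b=|\mathcal G^+|-m_1\in[0,j]$.

Now remove the candidates of $b$ open, real, unselected blocks. W.h.p. enough exist. Indeed, the $k'-J^*$ blocks of regular real clusters with leaders are open independently, each with probability at least $0.9$, while $k'\ge\frac14\log^2n$ and $j=o(k')$.

Step 4, with this $m$, finds a solution of at least the same value. Let $B^+=(1+O(\beta))B$ bound the size of a block, with $B^+\ge B$. Define:

- $G_0$, the number of uncounted points of real clusters;
- $G_1$, the number of counted points in homes of $\mathcal G^+$;
- $G_2$, the number of counted points of $A$ outside these homes;
- $G_3$, the number of points, outside $A$ and these homes, that lie in $P'_v$ for a fixed spare center $v$.

The last three count disjoint subsets of $Z'$. By (3), the value exceeds $|U|-z$ by at least
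$$\Delta=c\sigma B-G_0+(G_1-B^+b)+G_2+(G_3-gB)-O(\beta)mB .$$

**The term $G_0$.** Let $C$ be a real cluster with block $K$. A point of $C$ can be uncounted for three reasons.

First, $K$ may be deleted. If $C$ is regular, only its leader can delete $K$, and the leader covers $C$. Irregular clusters contribute $O(c^2)J\cdot(g/J^*)B=O(c^2)gB$ in expectation.

Second, $y_K$ may miss the point. This requires $y_K\in H_K\cap Z'$ and affects $O(\beta)B$ points. For unselected $K$ we have $H_K\cap Z'\subseteq A_1$. The expected contribution is therefore $O(\beta)(|A|+mB)$.

Third, the point may go to the bin of a false block outside $\mathcal G$. By (4), that block is unmatched, so $K$ is matched and selected. The point also lies outside $H_K$. There are at most $0.042mB$ such points.

Altogether,
$$\mathbb EG_0\le O(c^2)gB+O(\beta)|A|+0.05mB .$$

**The term $G_1$.** We first claim that $\sum_{K\in\mathcal G^+}|K\setminus H_K|\le0.09mB$. If $\mathcal G$ contains all false blocks, this follows from Lemma 8. Otherwise there are exactly $2m$ matched blocks, and they contribute at most $0.042mB$. The unmatched blocks are pairwise disjoint, and their non-home points are non-home points of matched blocks. So they contribute at most as much again.

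If $K\in\mathcal G^+$ is not deleted, all but $O(\beta)B$ points of $H_K$ are counted. Deleted blocks of $\mathcal G^+$ belong to $\mathcal G$, and their expected number is $O(\beta)m$. Also, $\mathbb Em_1\ge(1-2\alpha-O(\beta))m$. Hence
$$\mathbb E[G_1-B^+b]\ge B\,\mathbb Em_1-0.09mB-O(\beta)B\,(m+\mathbb E|\mathcal G^+|)\ge0.85mB-O(\beta)|A| .$$

**The term $G_2$.** Consider $x\in A_1$ and an accepted block containing it. With probability $1-O(\beta)$, this block is not deleted and its candidate covers $x$. In that case $x$ is counted.

Now let $x\in A_2$ lie outside the homes of $\mathcal G$. An exposed block containing $x$ has at least $0.49\alpha B$ points in homes. By Lemma 7(i) and (ii), at least $0.4\alpha B$ of them are adjacent to $x$ and lie in homes not containing $x$. With probability at least $1/2$, at least $0.3\alpha B$ of these lie in homes of blocks that are not deleted. In that case, one of them becomes a fixed candidate with probability at least $\alpha^2/4$.

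Independently, the block whose home contains $x$, if any, has its candidate fixed with probability at most $\alpha$. So $x$ contributes to $G_2$ with probability at least $\gamma=\alpha^2/10$, and
$$\mathbb EG_2\ge\gamma(|A|-3mB).$$

**The term $G_3$.** By (6), the sets $P'_v$ of the fixed spare centers have expected total size at least $(1-O(c^2))gB$. Each point lies in one of them with probability $O(\beta)$. Excluding $A$ and the homes of $\mathcal G$ thus costs $O(\beta)(|A|+mB)$ in expectation.

The home of another false block $K$ is excluded only if $y_K\in A_2$. This event is independent of Step 1, and $\sum_K|H_K|\Pr[y_K\in A_2]\le|A|$. Hence
$$\mathbb EG_3\ge(1-O(c^2))gB-O(\beta)(|A|+mB).$$

**Conclusion.** Put $\Phi=\sigma B+|A|+mB$. Adding the four bounds and using (5), we get, for small enough $c$,
$$\mathbb E\Delta\ge c\sigma B-O(c^2)(\sigma+h)B+\tfrac\gamma2(|A|+mB)\ge\tfrac c2\,\Phi .$$
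We always have $G_1-B^+b\le B^+m$, $G_2\le|A|$ and $G_3\le gB$. Hence $\Delta\le2\Phi$.

If $\Phi=0$, these bounds force $\Delta=0$ almost surely. Otherwise they give $\Pr[\Delta\ge0]\ge c/4$. ∎

### 3.5 The complete algorithm

It remains to choose a short list of thresholds, without any assumption on the spread of the distances.

Draw a sample $R$. Run Lemma 1 on $R$, allowing $2pz+\log^2n$ uncovered points, with each pairwise distance of $R$ and with $0$ as the threshold. Let $\rho$ be the least threshold at which it succeeds, and let $X_\rho$ be the centers it returns.

Each reducer assigns its points within distance $\rho$ of $X_\rho$ to their nearest center. It reports the resulting counts and forwards its other points, with weight 1. The final reducer runs Lemma 1 on this weighted set and finds the least pairwise distance $r_1$ at which it succeeds. The resulting solution has radius at most $r_1+\rho$ on $S$.

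In parallel, we run $\lceil\log^6n\rceil$ independent trials for each distinct threshold $r=\rho(1+\varepsilon/2)^i\le12\rho/\varepsilon$, with $i\ge0$. The output is the solution with the smallest certified radius.

**Theorem 1.** *Let $0<\varepsilon\le1$. For $n$ points of any metric space, with high probability the above 2-round MapReduce algorithm returns at most $k$ centers such that all but $z$ points lie within distance $(2+\varepsilon)r^*$ of them. It uses local memory*
$$M_L=O\!\left((\sqrt{nk}+z)\cdot\frac{\log(2/\varepsilon)}{\varepsilon}\cdot\log^{O(1)}n\right)$$
*and linear aggregate memory, and every mapper and reducer runs in polynomial time.*

*Proof.* Let $M$ denote the stated memory bound. If $M\ge n$, one reducer applies Lemma 1 to $S$ at all pairwise distances. So assume $M<n$. In particular, there are only polynomially many trials.

W.h.p. $R$ contains at most $2pz+\log^2n$ outliers, and so $\rho\le2r^*$. The representatives of an optimal cluster are pairwise within distance $2r^*+2\rho$. Hence the solution from the weighted set has certified radius at most $2r^*+3\rho$. This suffices if $\rho\le\varepsilon r^*/3$.

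Otherwise, one of the thresholds lies in $[2r^*,(2+\varepsilon)r^*]$. By Lemmas 4, 5 and 11, each trial at this threshold succeeds with probability $\Omega(\xi^2)=\Omega(\log^{-4}n)$. So w.h.p. one of them does.

At every threshold, a reported solution is certified by exact counts and, for merges, by Lemma 7(i). That lemma does not require $r\ge2r^*$. Thus w.h.p. all certificates are valid, which proves the approximation ratio.

For the memory, Lemma 2(b) shows that $O(z+k\log^2n/p)$ points are farther than $\rho$ from $X_\rho$. There are $O(\varepsilon^{-1}\log(2/\varepsilon))$ thresholds. Each trial uses polylogarithmically many samples of $O(pn)=O(\sqrt{nk})$ points, with polylogarithmically many words of state per sampled point. It considers polylogarithmically many pairs $(s,q)$. For each pair, the reducers forward $O(M_0)$ points in total and $O(k)$ counters each.

Take $\ell=\lceil n/M\rceil=O(\sqrt{n/k})$. A first-round reducer holds $O(M)$ input points together with the samples. The final reducer also receives $O(M)$ words, because $\ell k=O(\sqrt{nk})$ and $k/p=\sqrt{nk}$. The aggregate memory is $O(\ell M)=O(n)$.

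All steps take polynomial time. In particular, the local search makes $O(n)$ moves and examines polynomially many possibilities for each. ∎

Setting $z=0$ removes the factor $(4/\varepsilon)^D$ from the bound of [5] for the problem without outliers.

**Corollary 1.** *For fixed $\varepsilon>0$, the $k$-center problem in any metric space has a randomized 2-round $(2+\varepsilon)$-approximation MapReduce algorithm with local memory $\sqrt{nk}\,\log^{O(1)}n$ and linear aggregate memory.*

**Remark.** The summaries sent to the final reducer are not composable coresets, because they depend on the shared samples. In the MPC model, with the input arbitrarily and evenly distributed, the algorithm takes two communication rounds. The first distributes the samples and the second collects the summaries.

## 4 Conclusions

Two MapReduce rounds suffice to approach the optimal sequential ratio for $k$-center with outliers in every metric space. Up to logarithmic factors, the local memory is what was previously needed for spaces of constant doubling dimension.

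The result is theoretical, since the constants and logarithmic factors are large. It would be useful to find a simpler algorithm with the same guarantee. It also remains open whether a deterministic algorithm can achieve it.
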